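# On the sharp range of $L^p$ velocity estimates for a second order dissipative ODE with convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $A\ddot x+\gamma(\dot x)+\nabla\Phi(x)=h$ in a Hilbert space. Here $A$ is a symmetric positive isomorphism, $\Phi$ is a smooth convex function having a minimizer, and the friction satisfies $\langle\gamma(v),v\rangle\ge c\|v\|^2$ and $\|\gamma(v)\|\le L\|v\|$. If $|1-2/p|<c/L$, solutions starting from rest at a minimizer obey $\|\dot x\|_{L^p}\le C\|h\|_{L^p}$, with $C$ independent of the potential and of the dimension. In infinite dimension, no such uniform estimate holds for any other $p\in(1,\infty)$. For linear symmetric friction every $p\in(1,\infty)$ is admissible. When the friction is proportional to $A$, an integrable source produces a velocity in the Lorentz space $L^{1,2}$, and the index $2$ is optimal.

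**AMS classification numbers:** 34G20, 34D05, 35B65, 42B25.

**Keywords:** heavy ball with friction, convex potential, nonlinear damping, maximal regularity, integrable source.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\Phi:H\to\mathbb R$ is a potential such that

$$(\mathcal H)\qquad\begin{cases}\Phi\text{ is convex and of class }C^1,\\ \Phi\text{ attains its minimum},\\ \nabla\Phi\text{ is Lipschitz on bounded sets.}\end{cases}$$

We are interested in the equation

$$A\ddot x(t)+\gamma(\dot x(t))+\nabla\Phi(x(t))=h(t),\qquad t\ge0.\tag{1}$$

The mass $A$ is a symmetric positive isomorphism of $H$. The friction $\gamma:H\to H$ is Lipschitz on bounded sets, and for some $0<c\le L$,

$$\forall v\in H,\qquad\langle\gamma(v),v\rangle\ge c\|v\|^2,\qquad\|\gamma(v)\|\le L\|v\|.\tag{2}$$

It need not be linear, monotone or a gradient. We ask whether the velocity is as integrable as the source, that is, whether

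$$\|\dot x\|_{L^p(0,\infty;H)}\le C\|h\|_{L^p(0,\infty;H)}\tag{3}$$

holds, with $C$ independent of $\Phi$, for solutions starting from rest at a minimizer.

Haraux and Jendoubi [7] studied (1) for $h\in L^1$. Under (2) their general theorem gives $\dot x\in L^2\cap L^\infty$, with no use of convexity. For convex $\Phi$ they extended the boundedness and weak convergence theorem of Alvarez [1], but only for $\gamma(v)=\mu Av$. This leaves open what convexity contributes to the general equation.

For $p=2$, (3) is the energy inequality. Its first order counterpart is the maximal $L^2$ regularity theorem of Brézis [4] (see also [2]). For linear first order equations, de Simon [5] reached all $p\in(1,\infty)$ by singular integrals. For $p=\infty$, Loud [9] obtained a velocity bound for scalar equations. Ghisi, Giraudo, Gobbino and Haraux [6] showed that the corresponding constant for linear systems grows like $\sqrt{\dim H}$. We know of no published estimate (3) with $p\ne2$ that is uniform over convex potentials in Hilbert space, even for $\ddot x+\dot x+\nabla\Phi(x)=h$.

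We prove that, among exponents $1<p<\infty$, the uniform estimate holds precisely when

$$\Big|1-\frac2p\Big|<\frac cL,\qquad\text{that is,}\qquad\frac{2L}{L+c}<p<\frac{2L}{L-c}.\tag{4}$$

An interval around $2$ recalls Meyers' theorem for elliptic equations [10]. In fact (4), with $K=L/c$, is also the critical interval for planar $K$-quasiregular maps [3], although we use nothing from that theory.

The usual treatment of the convex case [1, 7] tests the equation against $\dot x$ and against $x-z$ for a fixed point $z$. We replace $z$ by a point of the trajectory itself, at an earlier time if $p<2$ and at a later time if $p>2$. That time is selected by a one-sided maximal function. The result is a weighted $L^2$ estimate, with weights of the type studied by Sawyer [13]. We pass to $L^p$ by the iteration of Rubio de Francia [12].

Section 2 proves (3) in the range (4). Section 3 shows that this range cannot be enlarged in infinite dimension. Section 4 treats the endpoint $p=1$ when $\gamma(v)=\mu Av$. We do not consider the frictions that degenerate at the origin, which are also allowed in [7].

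## 2 General results

We set $\kappa=c/L$ and $\chi=\|A\|\,\|A^{-1}\|$, and write $\|\cdot\|_p$ for the $L^p$ norm in time. If $h\in L^1_{loc}$, the Cauchy problem for (1) has a unique global solution in $W^{2,1}_{loc}$; this is [7, Theorem 2.1] applied to truncations of $h$. We say that a solution *starts from rest* if $x(0)\in\operatorname{argmin}\Phi$ and $\dot x(0)=0$.

**Theorem 2.1.** *Assume $(\mathcal H)$ and (2), and let $p\in(1,\infty)$ satisfy $|1-2/p|<\kappa$.*

*(i) There is a constant $C$, depending only on $p,\kappa,\chi$, such that every solution of (1) starting from rest satisfies*
$$c\,\|\dot x\|_p\le C\|h\|_p.$$

*(ii) If $h\in L^1(0,\infty;H)+L^p(0,\infty;H)$, then every solution of (1), whatever its initial data, satisfies $\dot x\in L^p(0,\infty;H)$.*

The proof requires three lemmas. Let $R\ge1$ and let $\tau$ be a positive multiple of $R$. The intervals $(jR,(j+1)R]\subset(0,\tau]$ are called *cells*, and a *step function* is a function that is constant on each cell. For $k\ge0$ put

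$$M_-k(t)=\sup_{0\le s<t}\frac1{t-s}\int_s^tk,\qquad M_+k(t)=\sup_{t<s\le\tau}\frac1{s-t}\int_t^sk.$$

We recall the inequalities of Hardy–Littlewood [8] and Riesz [11]: for $1<q<\infty$ and $s>0$,

$$\|M_\pm k\|_q\le\frac q{q-1}\|k\|_q,\qquad\big|\{M_\pm k\ge1/s\}\big|\le s\|k\|_1.\tag{5}$$

To a positive step function $k$ we attach a weight $w$ in one of two ways:

$$(-)\quad\lambda=M_-k,\quad w=1/\lambda;\qquad\qquad(+)\quad\lambda=M_+k,\quad w=\lambda.$$

Let $t^*$ be the point farthest from $t$ at which the supremum defining $\lambda(t)$ is attained, and set

$$\sigma(t)=(t-t^*)\,\dot w(t)/w(t).$$

**Lemma 2.2.** *In both cases the following properties hold.*

*(a) The weight $w$ is piecewise $C^1$, its jumps are downward, and $0\le\dot w\le w/R$. Moreover $\sigma=1-k/\lambda$ in case $(-)$, and $\sigma=k/\lambda-1$ in case $(+)$.*

*(b) If $F\ge0$ is absolutely continuous on $[0,\tau]$ and $F(0)=0$, then*
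$$\int_0^\tau\Big[w\dot F+\dot w\,\big(F(t)-F(t^*)\big)\Big]dt\ge0.$$

*(c) If $X\in C^1([0,\tau];H)$ and $a(t)=\dfrac{X(t)-X(t^*)}{t-t^*}$, then*
$$\int_0^\tau w\Big[\langle a,\dot X\rangle-\frac{1-\sigma}2\|a\|^2\Big]dt\ge0.$$

*Proof.* Consider case $(-)$. Divide $[0,t]$ into the maximal intervals, called *blocks*, on which the greatest convex minorant of $s\mapsto\int_0^sk$ on $[0,t]$ is affine. The means of $k$ over the blocks increase strictly from left to right. The last block is $[t^*,t]$, and its mean is $\lambda(t)$. All endpoints other than $t$ are multiples of $R$.

As $t$ increases, only the last block changes, apart from finitely many events of two kinds. A new block opens at a multiple of $R$ if the new value of $k$ exceeds $\lambda$. The last block merges with its predecessor when their means become equal. (This is the pooling procedure of isotonic regression.) Between events,

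$$\dot\lambda=\frac{k-\lambda}{t-t^*}\le0,$$

and $k=\lambda$ whenever $t-t^*\le R$. This proves (a).

For a block $J$, let $w_J$ be the inverse of the mean of $k$ on $J$, and let $[\,\cdot\,]_J$ denote the increment over $J$. Define

$$F_1(t)=\sum_Jw_J[F]_J,\qquad F_2(t)=\sum_Jw_J\frac{\|[X]_J\|^2}{2|J|}.$$

Both vanish at $t=0^+$, and neither jumps when a block opens. A merger leaves $F_1$ unchanged. It does not increase $F_2$, by the Cauchy–Schwarz inequality. Between events, $\dot F_1$ and $\dot F_2$ are the integrands in (b) and (c). Hence the integral in (b) equals $F_1(\tau)$, and the integral in (c) is at least $F_2(\tau)\ge0$. The numbers $w_J$ decrease from left to right, $F\ge0$ and $F(0)=0$, so summation by parts gives $F_1(\tau)\ge0$.

In case $(+)$, let $t$ decrease from $\tau$ to $0$ and divide $[t,\tau]$ by means of the least concave majorant. The first block is now $[t,t^*]$, and $\dot\lambda=(\lambda-k)/(t^*-t)$ between events. This gives (a). Let $w_J$ be the mean of $k$ on $J$; it again decreases from left to right. Then $F_1$ and $F_2$ vanish at $t=\tau^-$, and their derivatives are the opposites of the two integrands. The integral in (b) equals $F_1(0)\ge0$, and the integral in (c) is at least $F_2(0)\ge0$. □

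**Lemma 2.3.** *Let $1<q<\infty$ and $1/q<\alpha<1$, and choose one of the cases $(\pm)$. Every positive step function $k_0$ has a step majorant $k$ for which*
$$|\sigma|\le\alpha,\qquad\|\lambda\|_q\le C(q,\alpha)\|k_0\|_q.$$

*Proof.* By reflection it suffices to treat case $(-)$. For a step function $k\ge0$, let $\mathcal Mk$ equal $M_-k(jR)$ on $(jR,(j+1)R]$ for $j\ge1$, and $0$ on the first cell. The operator $\mathcal M$ is sublinear, and $M_-k\le\max(k,\mathcal Mk)$.

Since $M_-k$ is nonincreasing on each cell, we have $\mathcal Mk(t)\le M_-k(t-R)$ for $t>R$. By (5), the norm of $(1-\alpha)\mathcal M$ on $L^q$ is at most $(1-\alpha)q/(q-1)<1$. The function

$$k=\sum_{j\ge0}(1-\alpha)^j\mathcal M^jk_0$$

therefore satisfies $\|k\|_q\le C\|k_0\|_q$ and $(1-\alpha)\mathcal Mk\le k$. Thus $(1-\alpha)\lambda\le k$, and Lemma 2.2(a) completes the proof. □

The range (4) comes from the next inequality.

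**Lemma 2.4.** *Let $0<\alpha<\kappa\le1$. There is $\eta=\eta(\alpha,\kappa)>0$ such that, whenever $|\sigma|\le\alpha$ and $v,\zeta,a\in H$ satisfy $\|\zeta-v\|\le\sqrt{1-\kappa^2}\,\|v\|$,*

$$\langle\zeta,v+\sigma a\rangle-\alpha^2\Big[\langle a,v\rangle-\frac{1-\sigma}2\|a\|^2\Big]\ge\eta\big(\|v\|^2+\|a\|^2\big).$$

*Proof.* The left-hand side is affine in $\sigma$, so we may assume $\sigma=\pm\alpha$. It is then equal to $Q+\langle\zeta-v,v+\sigma a\rangle$, where

$$Q=\frac{1+\sigma}2\|v\|^2+\frac{1-\sigma}2\|v+\sigma a\|^2\ \ge\ \sqrt{1-\alpha^2}\,\|v\|\,\|v+\sigma a\|.$$

It is therefore at least $\big(1-\sqrt{(1-\kappa^2)/(1-\alpha^2)}\,\big)Q$, and $Q$ is a positive definite form in $(v,a)$. □

*Proof of Theorem 2.1.* We proceed in four steps.

**Step 1. Normalization.** Multiply (1) by $c/L^2$. By (2), the new friction satisfies

$$\|\gamma(v)-v\|\le\sqrt{1-\kappa^2}\,\|v\|.\tag{6}$$

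In particular $\|\gamma(v)\|\le2\|v\|$. Next let $m$ be the norm of the new mass operator, and replace $x(t)$ by $m^{-1}x(mt)$ and $\Phi(z)$ by $m^{-1}\Phi(mz)$. This preserves (6) and the ratio $\|\dot x\|_p/\|h\|_p$. We may thus assume $\chi^{-1}I\le A\le I$, and also $\min\Phi=0$.

Let $x$ start from rest. Extend it by $x(0)$, and $h$ by $0$, to negative times. Write

$$v=\dot x,\qquad g=\nabla\Phi(x),\qquad E=\tfrac12\langle Av,v\rangle+\Phi(x),$$

so that $\dot E=\langle h-\gamma(v),v\rangle$.

Fix $\alpha$ with $|1-2/p|<\alpha<\kappa$, take $\eta$ from Lemma 2.4, and set $T=\max(1,2\pi/\eta)$. Let $\rho(s)=\frac2T\sin^2(\pi s/T)$ on $[0,T]$ and $\rho=0$ elsewhere, and write $\bar f=\rho*f$. Define

$$V(t)^2=\overline{\|v\|^2}(t),\qquad S(t)=\max_{[t-T,t]}\|v\|,\qquad N(t)=\int_{t-T}^t\|h\|.$$

We have $V\le S$ and $\overline{\|h\|}\le2N$. Since $\int_0^T\dot\rho^2/\rho=4\pi^2/T^2$,

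$$\int|\dot\rho(t-u)|\,\|v(u)\|\,du\le\frac{2\pi}TV(t).\tag{7}$$

Below, $C$ denotes constants depending only on $p,\kappa,\chi$. In Steps 2 and 3, $w$ is any weight of Lemma 2.2, we write $|f|_w^2=\int_0^\tau wf^2$, and the constants do not depend on $R\ge1$.

**Step 2. Local estimates.** Fix $t$, and let $z$ be either $x(t)$ or $\bar x(t)$. Then $\|x(u)-z\|\le TS(t)$ for $u\in[t-T,t]$. By the equation and an integration by parts,

$$\begin{aligned}\int\rho(t-u)\langle g,x-z\rangle\,du={}&\int\rho(t-u)\big[\langle h-\gamma(v),x-z\rangle+\langle Av,v\rangle\big]du\\&-\int\dot\rho(t-u)\langle Av,x-z\rangle\,du.\end{aligned}$$

By (7), this is at most $C(V+N)S$, evaluated at $t$. For any $y\in H$, convexity gives

$$\Phi(x(u))-\Phi(y)\le\langle g(u),z-y\rangle+\langle g(u),x(u)-z\rangle.$$

Averaging in $u$, we obtain

$$\forall y\in H,\qquad\bar E(t)-\Phi(y)\le\langle\bar g(t),z-y\rangle+C(V+N)S.\tag{8}$$

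Since $\dot E\le\|h\|\|v\|$, we also have $E(t)\le\bar E(t)+NS$. Choosing $y=z=x(t)$ in (8) therefore yields

$$\|v(t)\|^2\le2\chi\big(E(t)-\Phi(x(t))\big)\le C\big(V(t)+N(t)\big)S(t).\tag{9}$$

For $u\in[t-T,t]$ we have $S(u)\le S(t)+S(t-T)$ and $N(u)\le N(t)+N(t-T)$. We also have

$$V(u)^2\le\sum_{j=0}^3V(t-jT/2)^2,$$

because $\rho$ increases on $[0,T/2]$ and $\sum_{j=0}^3\rho(s-jT/2)=2/T$ for $s\in[T/2,2T]$. Applying (9) at all these times $u$, we find

$$S(t)^2\le C\big(S(t)+S(t-T)\big)\sum_{j=0}^3(V+N)(t-jT/2).$$

By Lemma 2.2(a), $w(t+b)\le e^bw(t)$ for $b\ge0$. Since $S,V,N$ vanish for $t\le0$, a delay by $b$ multiplies their weighted norms by at most $e^{b/2}$. The Cauchy–Schwarz inequality now gives

$$|S|_w\le C\big(|V|_w+|N|_w\big).\tag{10}$$

**Step 3. The weighted estimate.** Assume in addition that $|\sigma|\le\alpha$, and let

$$a(t)=\frac{\bar x(t)-\bar x(t^*)}{t-t^*}.$$

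By Jensen's inequality, $\Phi(\bar x(t^*))\le\bar E(t^*)$. We apply (8) with $z=\bar x(t)$ and $y=\bar x(t^*)$, and use $0\le\dot w\le w/R$:

$$\dot w\big(\bar E(t)-\bar E(t^*)\big)\le w\sigma\langle\bar g,a\rangle+\frac CRw(V+N)S.$$

Add Lemma 2.2(b) for $F=\bar E$ to $\alpha^2$ times Lemma 2.2(c) for $X=\bar x$. This gives

$$0\le\int_0^\tau wD\,dt+\frac CR\int_0^\tau w(V+N)S\,dt,\tag{11}$$

where

$$D=\dot{\bar E}+\sigma\langle\bar g,a\rangle+\alpha^2\Big[\langle a,\bar v\rangle-\frac{1-\sigma}2\|a\|^2\Big].$$

Now $\bar g=\bar h-\overline{\gamma(v)}-A\dot{\bar v}$. Keeping $a=a(t)$ and $\sigma=\sigma(t)$ fixed, we can write $D(t)+\sigma\langle A\dot{\bar v},a\rangle$ as the average, against $\rho(t-u)\,du$, of

$$\langle h(u)-\gamma(v(u)),v(u)+\sigma a\rangle+\alpha^2\Big[\langle a,v(u)\rangle-\frac{1-\sigma}2\|a\|^2\Big].$$

Lemma 2.4, (6), (7) and the choice of $T$ give

$$\begin{aligned}D&\le-\eta\big(V^2+\|a\|^2\big)+2N\big(S+\|a\|\big)+\frac{2\pi}TV\|a\|\\&\le-\frac\eta2V^2+2NS+\frac2\eta N^2.\end{aligned}$$

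Inserting this in (11), and using (10) and $V\le S$, we get

$$|S|_w^2\le C|N|_w\big(|N|_w+|S|_w\big)+\frac CR|S|_w^2.$$

All these quantities are finite. We now fix $R=\max(1,2C)$ and conclude that

$$\int_0^\tau wS^2\le C\int_0^\tau wN^2\qquad\text{whenever }|\sigma|\le\alpha.\tag{12}$$

**Step 4. Passage to $L^p$.** Put

$$[h]_p=\Big(\sum_{j\ge0}\Big(\int_j^{j+1}\|h\|\Big)^p\Big)^{1/p}\le\min\big(\|h\|_1,\|h\|_p\big).$$

We shall prove that

$$\|v\|_p\le C[h]_p.\tag{13}$$

Let $f^\sharp$ be the step function equal on each cell to the supremum of $f$ there. Then $\|N^\sharp\|_p\le C[h]_p$. If $p=2$, (13) follows from (12) with $k=1$. Otherwise let $q=1/|1-2/p|$, so that $1/q<\alpha$, and let $\varepsilon>0$.

*Case $p<2$.* Apply Lemma 2.3 in case $(-)$ to $k_0=(N^\sharp+\varepsilon)^{2-p}$. Then $w\le1/k_0$, so $wN^2\le N^p$. With all norms taken on $(0,\tau)$, Hölder's inequality and (12) give

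$$\|S\|_p^2\le\|\lambda\|_q\int_0^\tau wS^2\le C\|N^\sharp+\varepsilon\|_p^{2-p}\|N\|_p^p.$$

Letting $\varepsilon\to0$ and then $\tau\to\infty$, we obtain (13).

*Case $p>2$.* Here $q$ is conjugate to $p/2$. Take $f\ge0$ supported in $[0,\tau-T]$ with $\|f\|_q\le1$, and set $f_1(t)=\frac1T\int_{t-T}^tf$. Then $\|f_1^\sharp\|_q\le C$. Apply Lemma 2.3 in case $(+)$ to $k_0=f_1^\sharp+\varepsilon$. Since $\|v(u)\|\le S(t)$ for $t\in[u,u+T]$, and $w\ge f_1$,

$$\int\|v\|^2f\le\int_0^\tau S^2f_1\le C\int_0^\tau wN^2\le C\|k_0\|_q\|N\|_p^2.$$

Letting $\varepsilon\to0$ and taking the supremum over $f$ and $\tau$, we again obtain (13). This proves (i).

For (ii), extend an arbitrary solution to $[-1,0]$ by a cubic curve that leaves a minimizer with zero velocity and reaches $(x(0),\dot x(0))$ at time $0$. Define $h$ on $[-1,0]$ by the equation; it is bounded there. After a translation in time, (13) applies. □

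**Corollary 2.5.** *Assume $(\mathcal H)$.*

*(i) Let $\gamma(v)=Bv$, where $B$ is a symmetric positive isomorphism, not necessarily commuting with $A$. Then (3) holds for all $1<p<\infty$ and all solutions starting from rest. The constant depends only on $p$, $\chi$, $\|B\|$ and $\|B^{-1}\|$.*

*(ii) Assume (2) and $h\in L^1(0,\infty;H)$. Then every solution satisfies $\dot x\in L^p$ for all $p>2L/(L+c)$. Moreover $\|x(t)\|=O(t^\theta)$ as $t\to\infty$ for all $\theta>(1-c/L)/2$.*

*Proof.* For (i), apply $B^{-1}$ to (1) and use the scalar product $\langle B\cdot,\cdot\rangle$. For this product $B^{-1}A$ is symmetric and positive, $B^{-1}\nabla\Phi$ is the gradient of $\Phi$, and $c=L=1$.

In (ii), the exponents $p\le2$ are covered by Theorem 2.1(ii). The others follow since $\dot x$ is bounded [7]. The growth bound is Hölder's inequality. □

**Remark 2.6.** The constant involves neither the dimension nor the regularity of $\Phi$, so the estimate passes to weak limits of approximate problems. For example, in a bounded domain $\Omega$ consider

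$$u_{tt}+b(\xi)u_t-\Delta u+|u|^{r-1}u=h,$$

with zero Dirichlet and initial data, $0<b_0\le b\le b_1$, and any $r\ge1$. Corollary 2.5(i) applies to each Galerkin approximation. Hence the weak solutions constructed by that method satisfy

$$\|u_t\|_{L^p(0,\infty;L^2(\Omega))}\le C(p,b_0,b_1)\|h\|_{L^p(0,\infty;L^2(\Omega))},\qquad1<p<\infty.$$

## 3 The critical exponents

The range (4) is optimal even among frictions that dissipate exactly as much energy as $\gamma(v)=cv$.

**Theorem 3.1.** *Let $H=L^2(0,\infty)$, let $A$ be any symmetric positive isomorphism of $H$, and let $0<c<L$ and $1<p<\infty$.*

*(i) Suppose $|1-2/p|>c/L$. There are a potential satisfying $(\mathcal H)$ and a globally Lipschitz friction satisfying (2), with $\langle\gamma(v),v\rangle=c\|v\|^2$, for which (3) fails for every constant $C$.*

*(ii) If moreover $p<2$, the same equation has a solution starting from rest, with $h\in L^1\cap L^\infty$, such that for some $C_1,C_2>0$,*
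$$\|\dot x(t)\|\sim C_1t^{-1/p},\qquad\|x(t)\|\sim C_2t^{1-1/p}\qquad(t\to\infty).$$

*(iii) If $|1-2/p|=c/L$, no constant in (3) is valid for all $\Phi$ and $\gamma$ satisfying $(\mathcal H)$ and (2).*

Part (ii) shows that the exponents in Corollary 2.5(ii) cannot be lowered. It also shows that the boundedness statement of [7, Theorem 3.3] does not extend to (1).

*Proof.* Put $\beta=2/p-1$ and $\nu=\operatorname{sign}\beta$. Suppose first that $|\beta|>c/L$.

**Step 1. Two profiles.** Let $(\cdot,\cdot)$ be the scalar product of $L^2((0,1),s^\beta ds)$. Consider $G_0=1$ and $Y_0=\nu(s^{1-\beta}-s)\ge0$. A direct computation gives

$$(G_0,G_0)=\frac1{1+\beta},\qquad(G_0,-\nu Y_0')=(Y_0',Y_0')=\frac{\beta^2}{1+\beta}.$$

The cosine of the angle between $G_0$ and $-\nu Y_0'$ is therefore $|\beta|$.

By mollifying $(Y_0-\varepsilon)_+$ and cutting off $G_0$, we find $Y,G\in C_c^\infty(0,1)$ such that $Y\ge0$, $0\le G\le1$, $G=1$ on $\operatorname{supp}Y$, and the corresponding cosine still exceeds $c/L$. After multiplying $Y$ by a positive constant,

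$$(G,-\nu Y')=c\,(Y',Y'),\qquad(G,G)\le L^2(Y',Y').\tag{14}$$

Extend $Y$ and $G$ by zero, and choose $\delta>0$ so that both are supported in $[\delta,1)$.

**Step 2. The potential and the friction.** Let $\varphi(r)=r^{-1/2-1/p}$, and define

$$\Phi(z)=\int_0^\infty\int_0^{z(r)}\max\big(-\varphi(r),\min(s,\varphi(r))\big)\,ds\,dr.$$

This function is convex and has its minimum at $0$. Its gradient is the pointwise truncation to $[-\varphi,\varphi]$, which is $1$-Lipschitz.

For $t>0$ define elements of $H$ by

$$\mathbf y(t)(r)=r\varphi(r)Y(t/r),\qquad\mathbf g(t)(r)=\varphi(r)G(t/r),\qquad\mathbf v(t)=\nu\dot{\mathbf y}(t).$$

For any profiles $F_1,F_2$ supported in $[\delta,1)$,

$$\int_0^\infty\varphi(r)^2F_1(t/r)F_2(t/r)\,dr=t^{-2/p}(F_1,F_2).$$

It follows that $\|\mathbf v(t)\|=C_1t^{-1/p}$ and $\|\mathbf y(t)\|=C_2t^{1-1/p}$. The $j$-th derivatives of $\mathbf v$ and $\mathbf g$ are $O(t^{-j-1/p})$. By (14), the vector $\mathbf n=-\mathbf g-c\mathbf v$ is orthogonal to $\mathbf v$, and $\|\mathbf n\|^2\le(L^2-c^2)\|\mathbf v\|^2$.

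The skew-symmetric operators

$$J(t)z=\frac{\langle z,\mathbf v\rangle\mathbf n-\langle z,\mathbf n\rangle\mathbf v}{\|\mathbf v\|^2}$$

thus satisfy $\|J\|\le\sqrt{L^2-c^2}$, $\|\dot J(t)\|\le C/t$ and $J\mathbf v=\mathbf n$. Set $\gamma(0)=0$ and

$$\gamma(z)=cz+J\big((C_1/\|z\|)^p\big)z\qquad(z\ne0).$$

The bounds on $J$ and $\dot J$ show that $\gamma$ is globally Lipschitz. It satisfies (2), with $\langle\gamma(z),z\rangle=c\|z\|^2$, and

$$\gamma(\mathbf v(t))+\mathbf g(t)=0.\tag{15}$$

**Step 3. The solutions.** For $\tau>1/\delta$, let

$$X_\tau(t)=\mathbf 1_{[1,\tau]}\,\big(\mathbf y(t)+\mathbf g(t)\big),$$

where the indicator acts in the variable $r$. Since $G=1$ wherever $Y>0$, we have $\nabla\Phi(X_\tau)=\mathbf 1_{[1,\tau]}\,\mathbf g$.

The curve $X_\tau$ is smooth and vanishes for $t\notin[\delta,\tau]$. For $1\le t\le\delta\tau$, the indicator has no effect. Put

$$f_\tau=A\ddot X_\tau+\gamma(\nu\dot X_\tau)+\nabla\Phi(X_\tau).$$

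Uniformly in $\tau$, we have $\|f_\tau(t)\|\le Ct^{-1/p}$ on $[\delta,\tau]$. On $[1,\delta\tau]$ we have $\nu\dot X_\tau=\mathbf v+\nu\dot{\mathbf g}$, so (15) improves this to $\|f_\tau(t)\|\le Ct^{-1-1/p}$. Consequently

$$\sup_\tau\|f_\tau\|_p<\infty,\qquad\lim_{\tau\to\infty}\|\dot X_\tau\|_p=\infty.$$

If $p<2$, take $x_\tau(t)=X_\tau(t)$ and $h_\tau(t)=f_\tau(t)$. If $p>2$, take $x_\tau(t)=X_\tau(\tau-t)$ and $h_\tau(t)=f_\tau(\tau-t)$. In both cases $x_\tau$ solves (1) with source $h_\tau$ and starts from rest. This proves (i). When $p<2$, the choice $\tau=\infty$ gives (ii).

Finally let $|\beta|=c/L$. Carry out the construction with some $L'>L$ in place of $L$, and then multiply $J$ by $\sqrt{(L^2-c^2)/(L'^2-c^2)}$. The resulting friction satisfies (2). For this friction, $x_\tau$ solves (1) with a source of norm at most

$$\|h_\tau\|_p+\varepsilon\|\dot x_\tau\|_p,\qquad\varepsilon=\sqrt{L'^2-c^2}-\sqrt{L^2-c^2}.$$

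A uniform constant in (3) must therefore be at least $1/\varepsilon$. Letting $L'\to L$ proves (iii). □

## 4 The case of an integrable source

We now return to the equation of [7, Section 3],

$$A\ddot x(t)+\mu A\dot x(t)+\nabla\Phi(x(t))=h(t),\qquad\mu>0,\quad h\in L^1(0,\infty;H).\tag{16}$$

By Theorem 2.1(ii), applied with the scalar product $\langle A\cdot,\cdot\rangle$, the velocity belongs to $L^p$ for every $p>1$. To describe the endpoint, let $f^\downarrow$ be the nonincreasing rearrangement of $t\mapsto\|f(t)\|$. The Lorentz space $L^{1,r}$ is defined by the finiteness of

$$\|f\|_{1,r}=\Big(\int_0^\infty\big(tf^\downarrow(t)\big)^r\,\frac{dt}t\Big)^{1/r}.$$

**Theorem 4.1.** *Assume $(\mathcal H)$. Every solution of (16) satisfies $\dot x\in L^{1,2}$. If it starts from rest, then*

$$\mu\,\|A^{1/2}\dot x\|_{1,2}\le42\,\|A^{-1/2}h\|_1.\tag{17}$$

*In infinite dimension, $L^{1,2}$ cannot be replaced by $L^{1,r}$ for any $r<2$, even when $h=0$ and $\Phi$ is quadratic.*

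*Proof.* The first assertion follows from (17) by the extension used for Theorem 2.1(ii). To prove (17), we use the scalar product $\langle\mu A\cdot,\cdot\rangle$ and rescale as in Section 2. This reduces the problem to

$$\dot v+v+g=h,\qquad\min\Phi=0,$$

with $v=\dot x$, $g=\nabla\Phi(x)$ and $E=\frac12\|v\|^2+\Phi(x)$.

**Step 1. An averaged convexity inequality.** We use the exponential kernel that also appears in [1, 7]. Write $\hat f(t)=\int_0^te^{s-t}f(s)\,ds$, so that $\hat g=\hat h-v$. Define

$$\psi(t)=\int_0^te^{s-t}\big[\Phi(x(s))+\langle g(s),x(t)-x(s)\rangle\big]ds,\qquad P=E-\psi.$$

Since $\Phi$ is convex and nonnegative, $\Phi(y)\ge\psi(t)+\langle\hat g(t),y-x(t)\rangle$ for every $y$. Hence

$$P\ge\tfrac12\|v\|^2,\qquad E(t)-E(s)\le\langle\hat g(t),x(t)-x(s)\rangle+P(t)\quad(s,t\ge0).\tag{18}$$

Moreover $\dot\psi=\Phi(x)-\psi+\langle\hat g,v\rangle$, which gives

$$\dot P+P=\tfrac12\|v\|^2+\langle h-\hat h,v\rangle,\qquad P(0)=0.\tag{19}$$

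**Step 2. A weighted estimate.** Take $R=16$ and $f=\|h\|+\|\hat h\|+\varepsilon$ with $\varepsilon>0$. Let $k$ be the step function equal on each cell to the mean of $f$, and let $w=1/M_-k$. All integrals in this step are over $(0,\tau)$.

We have $0\le\sigma<1$, $wk\le1$ and $w/(1-\sigma)=1/k$. The derivative of $\hat h$ is $h-\hat h$, so its oscillation on a cell is at most $16k$. Hence $\|\hat h\|\le17k$.

Add Lemma 2.2(b) for $F=E$ to Lemma 2.2(c) for $X=x$, and use (18):

$$0\le\int w\Big[\langle h,v\rangle-\|v\|^2+\langle a,\sigma\hat h+(1-\sigma)v\rangle-\frac{1-\sigma}2\|a\|^2\Big]+\frac1{16}\int wP.$$

The two terms containing $a$ add up to at most

$$\frac{\|\sigma\hat h+(1-\sigma)v\|^2}{2(1-\sigma)}\le\frac{\|\hat h\|^2}{2(1-\sigma)}+\frac12\|v\|^2.$$

Therefore

$$\frac12\int w\|v\|^2\le\int wf\|v\|+\frac{17}2\int f+\frac1{16}\int wP.\tag{20}$$

To control the first and last terms on the right, let

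$$\omega(t)=2+\frac1{16}\int_0^t\Big(1-\frac fk\Big).$$

This function takes values in $[1,3]$. The product $\omega wP$ is nonnegative, vanishes at $0$, and has only downward jumps. Integrating its derivative, and using (19), $\dot w\le w/16$ and $P\ge\frac12\|v\|^2$, we find

$$\frac34\int wP+\frac1{32}\int w\frac fk\|v\|^2\le\int w\Big(\frac32\|v\|^2+3f\|v\|\Big).\tag{21}$$

Add one twelfth of (21) to (20), and use $\frac54f\|v\|\le\frac f{384k}\|v\|^2+150fk$. The result is

$$\int w\|v\|^2\le423\int f=423\,\|k\|_1.\tag{22}$$

**Step 3. Rearrangement.** By (5), $|\{w\le s\}|\le s\|k\|_1$. With $v_\tau=v\mathbf 1_{(0,\tau)}$, it follows that

$$\int_0^\tau w\|v\|^2=\int_0^\infty\int_{\{w>s\}}\|v\|^2\,dt\,ds\ge\int_0^\infty\int_{s\|k\|_1}^\infty v_\tau^\downarrow(t)^2\,dt\,ds=\frac{\|v_\tau\|_{1,2}^2}{\|k\|_1}.$$

Since $\|k\|_1\le2\|h\|_1+\varepsilon\tau$, (22) gives (17) on letting $\varepsilon\to0$ and then $\tau\to\infty$.

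For the last assertion, take $H=\ell^2$, $A=I$, $\mu=1$ and

$$\Phi(z)=\frac12\sum_{j\ge1}2^{-j}(1-2^{-j})z_j^2.$$

For any $(b_j)\in\ell^2$, the curve $x(t)=(b_je^{-t/2^j})_{j\ge1}$ solves (16) with $h=0$. Its speed is nonincreasing, and $t\|\dot x(t)\|\ge|b_j|/(2e)$ on $[2^{j-1},2^j]$. Thus $\dot x\notin L^{1,r}$ whenever $(b_j)\notin\ell^r$. □

## References

[1] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. **38** (2000), 1102–1119.

[2] W. Arendt, D. Hauer, Maximal $L^2$-regularity in nonlinear gradient systems and perturbations of sublinear growth, Pure Appl. Anal. **2** (2020), 23–34.

[3] K. Astala, T. Iwaniec, E. Saksman, Beltrami operators in the plane, Duke Math. J. **107** (2001), 27–56.

[4] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam (1973).

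[5] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, Rend. Sem. Mat. Univ. Padova **34** (1964), 205–223.

[6] M. Ghisi, C. Giraudo, M. Gobbino, A. Haraux, Sharp ultimate velocity bounds for the general solution of some linear second order evolution equation with damping and bounded forcing, arXiv:2003.11579.

[7] A. Haraux, M. A. Jendoubi, On a second order dissipative ODE in Hilbert space with an integrable source term, Acta Math. Sci. Ser. B **32** (2012), 155–163.

[8] G. H. Hardy, J. E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math. **54** (1930), 81–116.

[9] W. S. Loud, Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$, Duke Math. J. **24** (1957), 63–72.

[10] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa (3) **17** (1963), 189–206.

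[11] F. Riesz, Sur un théorème de maximum de MM. Hardy et Littlewood, J. London Math. Soc. **7** (1932), 10–13.

[12] J. L. Rubio de Francia, Factorization theory and $A_p$ weights, Amer. J. Math. **106** (1984), 533–547.

[13] E. Sawyer, Weighted inequalities for the one-sided Hardy–Littlewood maximal functions, Trans. Amer. Math. Soc. **297** (1986), 53–61.
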